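# Tangent spaces in the Manifold-Index Model: sharp rates at every rank, and why two responses suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Manifold-Index Model, a response in $\mathbb R^p$ has mean $f(\Pi X)$, where $\Pi$ is the nearest-point projection onto an unknown $m$-dimensional manifold. For $p\ge m$, Wu and Maggioni estimate the tangent spaces with mean error $n^{-2/(m+4)}$, and with error $n^{-1/(m+4)}$ at isolated points where $Df$ loses rank, both up to logarithms. We determine how much the responses can reveal. At an isolated point of rank $0$, $1$, $2$ or at least $3$, the minimax error is of order $n^{-2/(m+6)}$, $n^{-4/(2m+9)}$, $(\log n/n)^{2/(m+4)}$ or $n^{-2/(m+4)}$, respectively. The condition $p\ge m$ is unnecessary. For generic smooth links, two responses give mean error $(\log n/n)^{2/(m+4)}$ in every dimension $m\ge3$, while one response cannot beat $n^{-2/(m+5)}$ on a manifold with a flat piece. The lower bounds hold with a known link and a known design. The upper bounds assume a smooth design density near the manifold and a normalization of its position.

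## 1. Introduction

Suppose that we observe $n$ independent pairs
$$(X_i,Y_i)\in\mathbb R^D\times\mathbb R^p,\qquad Y_i=F(X_i)+\zeta_i,$$
where $F(x)$ depends only on the point of an unknown $m$-dimensional manifold nearest to $x$. The tangent spaces of this manifold are the features shared by the $p$ responses.

If the responses vary in all $m$ tangent directions, any error in a tangent space appears as a slope of $F$ along the presumed normal fibers. Averaging this slope over a base ball of radius $b$ gives the balance
$$b^4\asymp\frac1{nb^m}\quad\Longrightarrow\quad\text{tangent error}\asymp b^2\asymp n^{-2/(m+4)}.\tag{1.1}$$
This argument fails where the responses vary in fewer than $m$ directions, which is everywhere if $p<m$. We show that (1.1) survives with three directions, whatever $m$ is, and we find the exact loss with fewer.

### 1.1 The Manifold-Index Model

Let $\mathcal M\subset\mathbb R^D$ have dimension $m<D$ and positive reach. Write $\Pi$ for the nearest-point projection and $P_q$ for the orthogonal projector onto $T_q\mathcal M$. In the model of Wu and Maggioni (2026a), $X$ lies in a tube around $\mathcal M$ and $F=f\circ\Pi$ for an unknown link $f:\mathcal M\to\mathbb R^p$. We measure an estimator $\widetilde P$ by its error $\|\widetilde P(x)-P_{\Pi x}\|$ at a query $x$. The mean of this error over the data and an independent query $X$ is denoted by $\mathcal E_{\rm tan}$.

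Their estimator MANOR requires $p\ge m$ and finitely many points where $\operatorname{rank}Df<m$. It attains $\mathcal E_{\rm tan}=\widetilde O(n^{-2/(m+4)})$, but its bound above those points is $\widetilde O(n^{-1/(m+4)})$. They give no lower bound for tangent spaces, and they ask what happens when $p<m$.

### 1.2 Main result

Call a link *accessible* if any two points of $\mathcal M$ can be joined by following the gradient fields of its components, forwards or backwards. A generic smooth link with $p\ge2$ is accessible.

**Theorem (informal).** *At a query where $Df$ has rank $\rho<m$, the minimax tangent error has the following order.*

| rank $\rho$ | isolated rank deficiency | accessible link |
|---|---|---|
| $0$ | $n^{-2/(m+6)}$ | does not occur |
| $1$ | $n^{-4/(2m+9)}$ | $n^{-2/(m+5)}$ |
| $2$ | $(\log n/n)^{2/(m+4)}$ | $(\log n/n)^{2/(m+4)}$ |
| $\ge3$ | $n^{-2/(m+4)}$ | $n^{-2/(m+4)}$ |

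*Table 1. Upper and lower bounds match up to constants.*

### 1.3 Contributions

(i) *Lower bounds.* We prove all the lower bounds in Table 1. At ranks one and two, the hardest perturbations are long and thin.

(ii) *Singular points.* Every entry of the first column improves on $n^{-1/(m+4)}$. From rank two onwards the exponent doubles.

(iii) *Few responses.* Two generic responses attain the mean rate (1.1) up to a logarithm. Three attain it exactly when $m\ge4$. One response does not suffice in general.

### 1.4 Context and related work

**Nonlinear index models.** The closest work is Wu and Maggioni (2026a), which extends their model for curves (2026b). Kokot et al. (2026) study local gradient outer products under the same hypothesis. Saidi and Kuchibhotla (2026) estimate the local direction of a one-dimensional nonlinear index. These methods read the geometry from the span of nearby gradients. We also recover directions outside that span. Our iterative refinement follows the structural adaptation of Hristache, Juditsky and Spokoiny (2001), as MANOR does.

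**Tangent spaces without responses.** Aamari and Levrard (2019) and Aizenbud and Sober (2021) estimate tangent spaces from the law of $X$. In our lower bounds this law carries no information.

**Relative measurements.** When a potential is estimated from noisy differences, the optimal variance is an effective resistance. It grows linearly on a line and logarithmically in a plane, and it is bounded in three dimensions (Barooah and Hespanha, 2007). This classical trichotomy underlies Table 1. Our variance bound adapts the method of random paths (Lyons and Peres, 2016, Chapter 2). Here the directions of measurement are themselves unknown, and the potential takes values in a normal bundle.

**Degeneracy and control.** Gaïffas (2005) gives pointwise regression rates where the design density vanishes, an analogue of rank zero. Liu, Chang and Hu (2026) obtain rates in the Darcy problem from integrals along gradient lines issuing from a critical point. Our accessibility condition is a quantitative form of the orbit criterion of Sussmann (1973). Its genericity is a version, for gradient fields, of a theorem of Lobry (1972).

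### 1.5 Organization and notation

Section 2 explains the mechanism, Section 3 states the results, and Section 4 lists open questions. Appendix A proves the upper bounds and Appendix B the lower bounds. Appendix C constructs the links that we need.

We write $\nabla f=(Df)^{\mathsf T}\in\mathbb R^{D\times p}$, $P^\perp=I-P$, and $\sigma_j$ for the $j$th largest singular value. Constants in $C$, $O$, $\lesssim$ and $\asymp$ may depend on the fixed parameters of Section 3.1, including $D$, but not on $n$, which is taken large.

## 2. The core idea: the tilt is a gradient

This section is heuristic. The proofs are in the appendices.

### 2.1 What the responses measure

Replace a flat hypersurface $\{y=0\}$ by the graph of a small function $g$. To first order, $F(w,y)$ changes by $y\,Df(w)\nabla g(w)$. The two models are therefore indistinguishable when
$$n\int|Df\,\nabla g|^2\lesssim1.$$
The component of the tilt $\nabla g$ in $\ker Df$ is not measured. It is still constrained, because $\nabla g$ is a gradient.

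Under a $C^3$ bound, a tilt $b^2$ at the origin forces $g$ to have size $b^3$ on a ball of radius $b$. The cheapest such $g$ has width $b$ in the $m-\rho$ unmeasured directions, and decays over a longer distance $L$ in the $\rho$ measured ones. Its cost is $b^6\,b^{m-\rho}$ times the capacity of a $b$-ball inside an $L$-ball of $\mathbb R^\rho$. That capacity is of order
$$1/L\quad(\rho=1),\qquad 1/\log(L/b)\quad(\rho=2),\qquad b^{\rho-2}\quad(\rho\ge3).$$
Near an isolated singular point the missing directions reappear, and one should stop at $L=\sqrt b$. For an accessible link, $L$ can be of order one. Equating the cost to $1/n$ gives Table 1.

### 2.2 The three phases

*Phase 1* fits a model to a histogram estimate of $F$.

*Phase 2* improves this pilot a bounded number of times, until its tangent error is nearly $n^{-2/(m+6)}$.

*Phase 3* starts from a kernel average of the tilt near the query. It moves the kernel along a random combination of gradient fields. The resulting change in the average involves only measured derivatives. Averaging over the random path spreads the kernel out, and what remains can then be estimated at small cost in variance.

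## 3. Assumptions and main results

### 3.1 Assumptions

Fix $1\le m<D$, $p\ge1$, radii $0<r<R<R_*$, and $K\ge1$.

**(B1) Geometry.** $\mathcal M$ is a compact connected $C^3$ submanifold without boundary, with reach at least $R_*$ and volume at most $K$. Its graph charts of radius $R_*/5$ over its tangent spaces have $C^3$ norm at most $K$. It contains the origin.

Norms of functions on $\mathcal M$ are taken in these charts. The last condition fixes the position of $\mathcal M$, which $F$ need not determine: concentric spheres have the same fibers. Aamari and Levrard (2019) also use a prescribed point.

**(B2) Sampling.** $X$ lies within distance $R$ of $\mathcal M$. On the tube of radius $r$, its law has a density $\pi\ge1/K$ with $\|\pi\|_{C^j}\le K$, where $j$ is specified below. The noise is centered and independent of $X$, and its coordinates have sub-Gaussian norm at most $K$.

**Class $\mathcal I$: isolated rank deficiency.** Here (B1) and (B2) hold with $j=1$, and $\|f\|_{C^{1,1}}\le K$. For some set $\Sigma$ of at most $K$ points,
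$$\sigma_m(Df(q))\ge K^{-1}\min\{1,d_{\mathcal M}(q,\Sigma)\}.$$
This is the rank condition of Wu and Maggioni.

A *gradient move* is the time-one map of $\dot y=\nabla f(y)\tau(t)$ on $\mathcal M$, for a piecewise constant control $\tau:[0,1]\to\mathbb R^p$. Its *length* is $\int_0^1|\tau|$. Inverses and compositions of gradient moves are gradient moves.

**Class $\mathcal A$: accessible links.** Here (B1) and (B2) hold with $j=2$, and $\|f\|_{C^3}\le K$. For each $q$ there are gradient moves $\Theta_1,\dots,\Theta_m$ of length at most $K$, and indices $j_1,\dots,j_m$, such that the fields
$$W_i=(D\Theta_i)^{-1}(\nabla f_{j_i}\circ\Theta_i)\quad\text{satisfy}\quad\sigma_m(W_1(q),\dots,W_m(q))\ge1/K.\tag{3.1}$$
For smooth models, (3.1) holds for some $K$ exactly when the link is accessible in the sense of Section 1.2 (Sussmann, 1973). The proofs use only (3.1).

### 3.2 Results

For $\mathcal C\in\{\mathcal I,\mathcal A\}$, let
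$$\mathfrak R_n(\mathcal C,\rho)=\inf_{\widetilde P}\ \sup\ \mathbb E\|\widetilde P(x)-P_{\Pi x}\|.$$
The supremum is over the class $\mathcal C$ and over points $x$ within distance $R$ of $\mathcal M$ with $\sigma_\rho(Df(\Pi x))\ge1/K$. For $\rho=0$ the last condition is void.

**Theorem 3.1 (Sharp rates at every rank).** *Let $\rho<m$, and let $K$ be sufficiently large.*

*(a) If $\rho\ge0$ and $p\ge2m$, then $\mathfrak R_n(\mathcal I,\rho)$ has the order given in the first column of Table 1.*

*(b) If $\rho\ge1$ and $p\ge\max\{2,\rho\}$, then $\mathfrak R_n(\mathcal A,\rho)$ has the order given in the second column.*

*The upper bounds hold for all $p$ and $K$. If $\sigma_\rho(Df)\ge1/K$ on all of $\mathcal M$, they hold for $\mathbb E\sup_x\|\widetilde P(x)-P_{\Pi x}\|$ with an extra factor $\sqrt{\log n}$.*

The lower bounds use the following models. Let $\mathcal M_0$ be a smooth closed convex hypersurface of $\mathbb R^{m+1}\subset\mathbb R^D$, with reach above $2R_*$, that contains the disc $\{(w,0):|w|\le2\}$. For $g$ supported in the unit disc, let $\mathcal M_g$ be obtained by replacing this disc by the graph of $g$. A link $f_0$ on $\mathcal M_0$ induces the link $f_g(w,g(w))=f_0(w)$, unchanged elsewhere.

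**Theorem 3.2 (The number of responses).**

*(a) Let $\rho\in\{2,3\}$ with $\rho<m$ and $\rho\le p$. Uniformly over the models in $\mathcal A$ with $\mathbb E\,\sigma_\rho(Df(\Pi X))^{-3/2}\le K$, some estimator satisfies*
$$\mathcal E_{\rm tan}\lesssim(\log n/n)^{2/(m+4)}\quad(\rho=2),\qquad\mathcal E_{\rm tan}\lesssim n^{-2/(m+4)}\quad(\rho=3).$$
*For large $K$, the minimax mean error over these models is $\gtrsim n^{-2/(m+4)}$.*

*(b) Let $p=1$, $m\ge2$ and $\eta>0$. Let $f_0$ be any smooth link on $\mathcal M_0$ that is not constant on the unit disc. For a fixed design and noise law, every estimator satisfies*
$$\sup_{\|g\|_{C^3}\le\eta}\mathcal E_{\rm tan}\ge c(f_0,\eta)\,n^{-2/(m+5)}$$
*over the models $(\mathcal M_g,f_g)$ obeying (B1) and (B2) with a large $K$.*

The hypotheses of part (a) are generic whenever $\Pi X$ has a bounded density.

**Proposition 3.3 (Generic links).** *Let $\mathcal M$ be a smooth closed manifold and $f^0:\mathcal M\to\mathbb R^p$ a smooth map, with $p\ge2$. For almost every polynomial map $\mathsf p:\mathbb R^D\to\mathbb R^p$ of degree at most $2m$, the link $f=f^0+\mathsf p$ satisfies (3.1) for some $K$. It also satisfies $\int_{\mathcal M}\sigma_\rho(Df)^{-3/2}<\infty$ for $1\le\rho\le\min\{p,m-1\}$.*

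In class $\mathcal I$, the prescribed point can be replaced by the centering assumed by Wu and Maggioni.

**Proposition 3.4 (Centered fibers).** *Let $2R<R_*$. The upper bounds for $\mathcal I$ remain true if the condition $0\in\mathcal M$ is replaced by the following: $\mathcal M\subset B(0,K)$, $\mathbb E[X\mid\Pi X]=\Pi X$, and $\Pi X$ has density at most $K$.*

For the annulus with two cusps in Wu and Maggioni (2026a, Appendix A.9), this improves the uniform error from $n^{-1/5}$ to $n^{-2/7}$, up to logarithms.

**Scope of the results.** Our classes neither contain nor lie inside the class (A1)–(A5) of Wu and Maggioni. We drop their curvature margins, packet condition and bounded noise. We add connectedness and a smooth positive density near $\mathcal M$. In class $\mathcal A$ we also need a prescribed point and one more derivative of the link and density.

The lower bounds concern the information in the responses. They apply to the arbitrary-design class of their Appendix C. In our perturbed models the fibers are only asymptotically centered, so we claim no lower bound under exact centering.

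We do not claim polynomial running time or polynomial dependence on $D$, both of which MANOR has.

## 4. Discussion

The number of responses needed to learn the tangent field at the rate (1.1) does not grow with $m$. For accessible links, the rank matters only through the capacity of small balls in $\mathbb R^\rho$, and the threshold is the one between recurrence and transience of Brownian motion.

Several questions remain. The logarithm at rank two is necessary at a fixed query, but we have not shown that it is necessary in the mean. Our lower bounds use a flat piece, and curvature may give a scalar response more information. It would also be useful to remove the prescribed point in class $\mathcal A$ and to make the selection steps efficient.

## Appendix A. Proof of the upper bounds

Split the sample into a bounded number of equal blocks. Each step uses fresh blocks and is analyzed conditionally on the earlier ones. Since the loss is at most one, we may discard events of probability $O(1/n)$.

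Whenever we select a model subject to constraints, the true model satisfies them with slack. The selection can therefore be made measurably from a countable dense subset of the class. For $\rho>3$ we use the estimator for $\rho=3$.

### A.1 Tools

A derivative along $\mathcal M$ in a direction $v\in\mathbb R^D$ means the derivative in direction $P_qv$. The shape operator is $S_{q,z}v=P_q(D_vP)z$. For normal $z$ with $|z|<R_*$, we use the standard formula (Wu and Maggioni, 2026a, Section 2.1)
$$D\Pi(q+z)=(I-S_{q,z})^{-1}P_q.\tag{A.1}$$
The field $P$ is bounded in $C^2$, and so is $\Pi$ on each fixed tube of radius below $R_*$. By (B1), the geodesic diameter of $\mathcal M$ is bounded.

A *pilot* is a second pair $(\widehat{\mathcal M},\hat f)$ in the same class. Its objects carry hats. With suprema over $q\in\widehat{\mathcal M}$, put
$$\alpha=\sup|\Pi q-q|,\qquad\beta=\sup|F(q)-\hat f(q)|,$$
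$$\delta=\alpha+\sup\|P_{\Pi q}-\hat P_q\|,\qquad\kappa=\sup\|\nabla f(\Pi q)-\nabla\hat f(q)\|.$$
The *offset* and the *tilt* are
$$\gamma(q)=\hat P_q^\perp(\Pi q-q),\qquad\theta(q)=\hat P_q^\perp P_{\Pi q}\hat P_q.$$
The tilt is bounded in $C^2$.

**Lemma A.1 (Comparison).** *Suppose that $\alpha\le1/C$.*

*(a) We have $\delta\lesssim\alpha^{2/3}$, and $\Pi$ maps $\widehat{\mathcal M}$ onto $\mathcal M$. The oscillation of $\operatorname{dist}(\cdot,\mathcal M)$ on $\widehat{\mathcal M}$ is $\lesssim\sup\|P_{\Pi q}-\hat P_q\|$.*

*(b) We have $\kappa\lesssim\sqrt\beta+\delta$, and $\kappa\lesssim(\alpha+\beta)^{2/3}$ in class $\mathcal A$. On $\widehat{\mathcal M}$, the function $F-\hat f$ is $O(\kappa+\delta)$-Lipschitz.*

*(c) We have $\|DP(\Pi q)-D\hat P(q)\|\lesssim\sqrt\delta$.*

*(d) The offset is $O(\delta)$-Lipschitz, $\Pi q=q+\gamma(q)+O(\delta^2)$, and $\hat P^\perp D\gamma=\theta+O(\delta^2)$.*

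*(e) Let $z\in N_q\widehat{\mathcal M}$ with $|z|\le R+\alpha$, and put $v=(I-\hat S_{q,z})^{-1}\theta(q)^{\mathsf T}z$. Then*
$$\Pi(q+z)=\Pi q+(I-S_{\Pi q,z})^{-1}P_{\Pi q}z+O(\delta^2),\tag{A.2}$$
$$P_{\Pi(q+z)}=\hat P_q+\theta(q)+\theta(q)^{\mathsf T}+D_v\hat P+O(\delta^{3/2}).\tag{A.3}$$

*Proof.* Write $P=P_{\Pi q}$. We use two interpolation facts for a function $V$ with $|V|\le a$. If $V$ is bounded in $C^{1,1}$, then $|DV|\lesssim\sqrt a$. If $DV=G+O(a)$ with $G$ bounded in $C^2$, then $|G|\lesssim a^{2/3}$. For the second fact, a symmetric difference of step $t$ in a chart gives $t|G|\lesssim a+t^3$, and we take $t\asymp a^{1/3}$.

(a) Apply the second fact to $V=\Pi q-q$ and $G=-P^\perp\hat P$, noting that $\|P^\perp\hat P\|=\|P-\hat P\|$. It follows that $\Pi|_{\widehat{\mathcal M}}$ is a local diffeomorphism, so its image is open and closed. Along a unit-speed curve in $\widehat{\mathcal M}$, the distance to $\mathcal M$ changes at rate at most $\|P^\perp\hat P\|$.

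(b) By (A.1), the gradient of $F-\hat f$ on $\widehat{\mathcal M}$ is $\hat P\nabla f(\Pi q)-\nabla\hat f(q)+O(\alpha)$. Also $\hat P^\perp\nabla f(\Pi q)=O(\delta)$. Now apply the two facts.

(c) Apply the first fact to $P\circ\Pi-\hat P$, and use $D\Pi\,\hat P=P+O(\delta)$.

(d) With $V=\Pi q-q$, we have $\hat PV=(\hat P-P)V=O(\delta^2)$. For tangent $e$,
$$D_e\gamma=(D_e\hat P^\perp)V+\hat P^\perp D\Pi\,e.$$
The second term is $\theta e+O(\delta^2)$. The first is $O(\alpha)$, and its normal part is $O(\delta^2)$ because $\hat P^\perp(D_e\hat P^\perp)\hat P^\perp=0$.

(e) The point $q+P^\perp z$ lies on the true fiber over $\Pi q$, and $|Pz|\lesssim\delta$. Expanding $\Pi$ at this point gives (A.2). For (A.3), expand $P$ at $\Pi q$ and use (c), together with $Pz=\theta^{\mathsf T}z+O(\delta^2)$ and $P=\hat P+\theta+\theta^{\mathsf T}+O(\delta^2)$. ∎

Put $u_n=(\log n/n)^{1/(m+6)}$. Let $\lambda=(m+6)/(m+4)$ in class $\mathcal I$, and $\lambda=2$ in class $\mathcal A$. A pilot has *accuracy* $u$, where $u_n\le u=o(1)$, if
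$$\delta\lesssim u^2\ \text{ and }\ \beta\lesssim u^{2\lambda}\quad(\text{class }\mathcal I),\qquad\alpha+\beta\lesssim u^3\quad(\text{class }\mathcal A).$$
In both classes this implies $\delta+\beta\lesssim u^2$ and $\kappa\lesssim u^\lambda$.

Norms $\|\cdot\|_s$ and the pairing $\langle A,B\rangle=\int\operatorname{tr}(A^{\mathsf T}B)$ refer to volume on $\widehat{\mathcal M}$. Fix a smooth even probability density $k$ supported in $\{1/2\le|w|\le1\}\subset\mathbb R^m$. In the graph chart at $q$, define $k_{q,b}(y)\,dy=b^{-m}k(w/b)\,dw$. Averaging against $k_{q,b}$ has bias $O(b^2)$ on functions bounded in $C^{1,1}$.

**Lemma A.2 (What can be measured).** *Let the pilot have accuracy $u$, and take two fresh blocks. Outside an event of probability $O(1/n)$ for the first block, the following holds conditionally on that block. For every bounded $\psi:\widehat{\mathcal M}\to\mathbb R^{D\times p}$ determined by the pilot, there is a statistic $T$ with*
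$$|\mathbb ET-\langle\psi,\theta\nabla\hat f\rangle|\lesssim u^{2+\lambda}\|\psi\|_1,\qquad\operatorname{Var}T\lesssim\|\psi\|_2^2/n.$$
*For each fixed $A$, with probability $1-O(n^{-A})$,*
$$|T-\mathbb ET|\lesssim\|\psi\|_2\sqrt{\log n/n}+\|\psi\|_\infty\log n/n.$$
*The same statements hold for $\langle\psi,F-\hat f\rangle$ with $\psi:\widehat{\mathcal M}\to\mathbb R^p$.*

*Proof.* Use coordinates $x=q+z$ on the tube of radius $r/2$ around $\widehat{\mathcal M}$. Observations outside this tube contribute zero. The volume element is $\Delta\,dq\,dz$, where $\Delta=\det(I-\hat S_{q,z})$.

Put $B=(I-\hat S_{q,z})^{-1}$ and $S=S_{\Pi q,z}$. Lemma A.1(c) gives $(I-S)^{-1}=B+B(S-\hat S_{q,z})B+O(\delta)$. Hence, by (A.2),
$$F(q+z)-\hat f(q)=H_q(z)+O(\delta^2),$$
where
$$H_q(z)=F(q)-\hat f(q)+\nabla f(\Pi q)^{\mathsf T}\{B+B(S-\hat S_{q,z})B\}P_{\Pi q}z.$$
Since $\Delta B$ is polynomial in $z$, the function $\Delta^2H_q$ is a polynomial of degree at most $2m+2$. Its coefficients are $O(u^2)$.

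Cover $\widehat{\mathcal M}$ by boundedly many balls whose doubles carry orthonormal normal frames bounded in $C^2$, and assign each $q$ to one ball. Let $\varphi$ be the vector of monomials of degree at most $2m+2$ in the frame coordinates of $z$. Write $\Delta^2H_q=a(q)^{\mathsf T}\varphi$. Then the two quantities
$$H_q(0)=F(q)-\hat f(q),\qquad\nabla_zH_q(0)=\hat P^\perp P_{\Pi q}\nabla f(\Pi q)=\theta\nabla\hat f(q)+O(\delta\kappa)\tag{A.4}$$
are known bounded linear functions of $a(q)$.

In each frame, $\Gamma(q)=\int_{|z|\le r/2}\varphi\varphi^{\mathsf T}\pi(q+z)\,dz$ is bounded in $C^j$, and its eigenvalues are of order one. Estimate it by the average of $k_{q,t}(q_i)\varphi\varphi^{\mathsf T}/\Delta$ over the first block. The bias is $O(t^j)$. By Bernstein's inequality on a net, the uniform deviation is $O(\sqrt{\log n/(nt^m)})$. The best choice of $t$ gives
$$\sup\|\hat\Gamma-\Gamma\|\lesssim(\log n/n)^{j/(m+2j)}\le u^\lambda.$$

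On the second block, set $a_i=\hat\Gamma(q_i)^{-1}\varphi\,\Delta\,(Y_i-\hat f(q_i))^{\mathsf T}$. For any bounded scalar function $\chi$,
$$\mathbb E[\chi(q_i)a_i]=\int\chi\,\hat\Gamma^{-1}\big(\Gamma a+O(\delta^2)\big)=\int\chi\,a+O(u^{2+\lambda}\|\chi\|_1).$$
Apply the relevant linear function in (A.4) to $a_i$, pair the result with $\psi(q_i)$, and average over the block. This defines $T$. Each summand is at most $C|\psi(q_i)|(1+|\zeta_i|)$ in absolute value, and $q_i$ has bounded density on the retained event. The variance bound follows, and the tail bound is Bernstein's inequality. ∎

A *test field* is a matrix field $\phi=\hat P^\perp\phi\hat P$ on $\widehat{\mathcal M}$. Its rows are tangent fields, and $\operatorname{div}\phi$ is taken row by row. For coordinate vectors $e,e'\in\mathbb R^D$, put $\phi_{q,b}=k_{q,b}\hat P^\perp e'e^{\mathsf T}\hat P$. Then
$$\langle\phi_{q,b},\theta\rangle=e'^{\mathsf T}\theta(q)e+O(b^2),\qquad|\phi_{q,b}|+b|D\phi_{q,b}|\lesssim b^{-m}.\tag{A.5}$$
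Our aim is to rewrite $\langle\phi_{q,b},\theta\rangle$ as $\langle\psi,\theta\nabla\hat f\rangle$ with $\|\psi\|_2$ small.

Let $\Theta=\Phi_1$ be a gradient move of the pilot, with flow $\Phi_t$, control $\tau$ and length $\ell\le C$. Let $J_t$ be the Jacobian of $\Phi_t$. Let $U_t$ be normal parallel transport along the flow:
$$\dot U_t=\Big(\frac d{dt}\hat P^\perp_{\Phi_t}\Big)U_t,\qquad U_0=\hat P^\perp.$$
By Gronwall's inequality, $\Phi_t$ is uniformly bi-Lipschitz and $U_1-U_0$ is $O(\ell)$-Lipschitz. In class $\mathcal A$, the maps $D\Phi_t$, $J_t$ and $U_t$ are also bounded in $C^1$. Define
$$\Theta_\#\phi=\big[J_1^{-1}U_1\phi\,(D\Phi_1)^{\mathsf T}\big]\circ\Phi_1^{-1},\qquad\psi_\Theta=\int_0^1\big(\big[J_t^{-1}U_t\operatorname{div}\phi\big]\circ\Phi_t^{-1}\big)\,\tau(t)^{\mathsf T}\,dt.$$

**Lemma A.3 (Transport).** *We have*
$$\gamma=U_1^{\mathsf T}(\gamma\circ\Phi_1)-\int_0^1U_t^{\mathsf T}\big[(\theta\nabla\hat f)\circ\Phi_t\big]\tau(t)\,dt+O(\ell\delta^2).\tag{A.6}$$
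*For every Lipschitz test field $\phi$,*
$$\langle\phi,\theta\rangle=\langle\Theta_\#\phi,\theta\rangle+\langle\psi_\Theta,\theta\nabla\hat f\rangle+O\big((\ell\alpha+\delta^2)\|\phi\|_1+\ell\delta^2\|D\phi\|_1\big).\tag{A.7}$$

*Proof.* The time derivative of $U_t^{\mathsf T}(\gamma\circ\Phi_t)$ is $U_t^{\mathsf T}[(\hat P^\perp D\gamma\,\nabla\hat f)\circ\Phi_t]\tau(t)$. Lemma A.1(d) now gives (A.6).

Put $\gamma_1=U_1^{\mathsf T}(\gamma\circ\Phi_1)$. By the divergence theorem,
$$\langle\phi,D\gamma\rangle=\langle\phi,D\gamma_1\rangle-\langle\operatorname{div}\phi,\gamma-\gamma_1\rangle.$$
By (A.6) and a change of variables, the last term, with its sign, is $\langle\psi_\Theta,\theta\nabla\hat f\rangle+O(\ell\delta^2\|D\phi\|_1)$.

In $\langle\phi,D\gamma_1\rangle$, differentiating $\gamma\circ\Phi_1$ gives $\langle\Theta_\#\phi,D\gamma\rangle$. Differentiating $U_1$ contributes $O(\ell\alpha\|\phi\|_1)$. Indeed,
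$$DU_1=D\hat P^\perp+O(\ell),\qquad\gamma\circ\Phi_1=\hat P^\perp(\gamma\circ\Phi_1)+O(\ell\alpha),\qquad\hat P^\perp(D\hat P^\perp)\hat P^\perp=0.$$
Finally, $\phi$ and $\Theta_\#\phi$ are test fields, so Lemma A.1(d) lets us replace $D\gamma$ by $\theta$ in both pairings. ∎

**Lemma A.4 (Converting a test field).**

*(a) In class $\mathcal I$, fix $C_1\ge1$. For every $q$ and small $t$, there is $L\asymp t$ with the following property. Every test field supported in $\{L/C_1\le|y-q|\le C_1L\}$ satisfies $\langle\phi,\theta\rangle=\langle\psi,\theta\nabla\hat f\rangle$ for some $\psi$ with $|\psi|\lesssim|\phi|/t$.*

*(b) In class $\mathcal A$, for every $C^1$ test field $\phi$ there is $\psi$ with $\|\psi\|_s\lesssim\|\phi\|_{W^{1,s}}$ for $s=1,2,\infty$, and*
$$\langle\phi,\theta\rangle=\langle\psi,\theta\nabla\hat f\rangle+O\big(\alpha\|\phi\|_1+\delta^2\|\phi\|_{W^{1,1}}\big).$$

*(c) In any model of class $\mathcal A$, any point can be sent to any other by a gradient move of length at most $C$.*

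*In (a) and (b), $\psi$ depends only on $\phi$ and the pilot.*

*Proof.* (a) For $L=(2C_1)^{3i}t$ with integers $0\le i\le K$, the annuli $\{L/(2C_1)\le|y-q|\le2C_1L\}$ are disjoint. One of them misses $\hat\Sigma$. On the corresponding smaller annulus, the pseudoinverse $(\nabla\hat f)^+$ has norm $O(1/t)$, and $\nabla\hat f(\nabla\hat f)^+=\hat P$. Take $\psi=\phi\,((\nabla\hat f)^+)^{\mathsf T}$.

(b) The fields $W_i$ of (3.1) are bounded in $C^1$. They therefore form a uniformly conditioned frame on a ball of radius $1/C$ about $q$. A partition of unity reduces the claim to $\phi=\nu W_i^{\mathsf T}$, where $\nu$ is a normal field.

Apply (A.7) with $\Theta_i$. Since $D\Theta_iW_i=\nabla\hat f_{j_i}\circ\Theta_i$, we have $(\Theta_i)_\#\phi=\tilde\nu\,(\nabla\hat f_{j_i})^{\mathsf T}$ with $\|\tilde\nu\|_s\lesssim\|\nu\|_s$. Take $\psi=\psi_{\Theta_i}+\tilde\nu e_{j_i}^{\mathsf T}$. Minkowski's inequality gives $\|\psi_{\Theta_i}\|_s\lesssim\|D\phi\|_s$.

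(c) Let $\Psi^i_t=\Theta_i^{-1}\circ\exp(t\nabla f_{j_i})\circ\Theta_i$. The map $(t_1,\dots,t_m)\mapsto\Psi^1_{t_1}\circ\dots\circ\Psi^m_{t_m}(q)$ is bounded in $C^2$ on the unit ball. Its derivative at zero is $(W_1(q),\dots,W_m(q))$. Its image thus contains a ball of radius $1/C$ about $q$. Chain such balls along a geodesic. ∎

Let $G_1(T)=T$, $G_2(T)=\log(2+T)$ and $G_3(T)=1$.

**Lemma A.5 (Random paths).** *Let $\rho\in\{1,2,3\}$, $0<s\le\min\{1,\sigma_\rho(\nabla\hat f(q))\}$ and $L\le s/C$. Let $E\subset\mathbb R^p$ be spanned by the top $\rho$ right singular vectors of $\nabla\hat f(q)$. Draw $\tau$ uniformly from $\{\tau\in E:L/2\le|\tau|\le L\}$, and let $\Theta_\tau$ be the move with constant control $\tau$. For $\phi=\phi_{q,b}$, put $\bar\phi=\mathbb E_\tau(\Theta_\tau)_\#\phi$ and $\bar\psi=\mathbb E_\tau\psi_{\Theta_\tau}$. Then*
$$\|\bar\psi\|_1\lesssim L/b,\qquad\|\bar\psi\|_2^2\lesssim s^{-2}b^{-m}G_\rho(L/b),$$
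$$\|\bar\phi\|_1\lesssim1,\qquad\|\bar\phi\|_2^2\lesssim b^{-m}\big(b/(sL)\big)^\rho.$$
*In class $\mathcal A$, the last two bounds also hold for $bD\bar\phi$.*

*Proof.* For $\tau,\tau'\in E$ of norm at most $L$, integrating the flow equation gives
$$\Theta_\tau q-\Theta_{\tau'}q=\nabla\hat f(q)(\tau-\tau')+O(L|\tau-\tau'|).$$
Hence
$$s|\tau-\tau'|/2\le|\Theta_\tau q-\Theta_{\tau'}q|\le C|\tau-\tau'|.\tag{A.8}$$

Suppose that a random field $H$ is bounded by $M$ and supported in $B(\Theta_\xi q,Cb)$, where $\xi\in E$ is random and $|\xi|\le L$. Let $\xi'$ be an independent copy of $\xi$. Expanding the square and using (A.8) gives
$$\|\mathbb EH\|_1\lesssim Mb^m,\qquad\|\mathbb EH\|_2^2\lesssim M^2b^m\,\mathbb P(|\xi-\xi'|\le d),\qquad d=Cb/s.$$

For $\bar\phi$, and for $bD\bar\phi$ in class $\mathcal A$, take $M\asymp b^{-m}$ and $\xi=\tau$. The probability is $O((d/L)^\rho)$.

For $\bar\psi$, take $M\asymp Lb^{-m-1}$ and $\xi=t\tau$, with $t$ uniform on $[0,1]$. Then $|\xi|$ has density at most $2/L$, and $\xi$ has density $O(L^{-1}|\xi|^{1-\rho})$. Conditioning on $|\xi|=y$ yields
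$$\mathbb P(|\xi-\xi'|\le d)\lesssim L^{-2}\int_0^L\min\{d,\,d^\rho y^{1-\rho}\}\,dy\lesssim(d/L)^2G_\rho(L/d).$$
This gives the stated bound. ∎

### A.2 Phase 1: a polynomially accurate pilot

Partition $\mathbb R^D$ into cubes of side $h=n^{-1/(D+3)}$. Call a cube *full* if it contains at least $h^{-5/2}$ predictors of the first block. With probability $1-O(1/n)$, every cube inside the $r$-tube is full, and the mean noise in every full cube is $o(h)$.

Select a model for which all predictors lie within $R+h$ of $\widehat{\mathcal M}$, and the mean residual in every full cube has norm below $h$. Then $|F-\hat F|\lesssim h$ on the $(r/2)$-tube of $\mathcal M$. Both functions are bounded in $C^{1,1}$ there, so their gradients differ by $O(\sqrt h)$ on $\mathcal M$. By (A.1),
$$\|\hat P^\perp_{\hat\Pi y}\nabla f(y)\|\lesssim\sqrt h\qquad(y\in\mathcal M).\tag{A.9}$$

Along a curve in $\mathcal M$ with velocity $v$, the distance to $\widehat{\mathcal M}$ changes at rate at most $|\hat P^\perp_{\hat\Pi y}v|$. This distance vanishes at the origin.

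In class $\mathcal A$, it is therefore $O(\sqrt h)$ everywhere, by (A.9) and Lemma A.4(c).

In class $\mathcal I$, (A.9) gives $\|P_y-\hat P_{\hat\Pi y}\|\lesssim h^{1/4}$ at distance at least $h^{1/4}$ from $\Sigma$. Lipschitz continuity extends this bound to all of $\mathcal M$, so the distance is $O(h^{1/4})$.

Lemma A.1(a), with the two models exchanged, now gives $\alpha\lesssim h^{1/4}$. It follows that $\beta\lesssim h$. The pilot has accuracy $h^{1/12}$.

### A.3 Phase 2: refinement

**Proposition A.6.** *For every $\varepsilon>0$, a bounded number of blocks yields, with probability $1-O(1/n)$, a pilot of accuracy $n^{-1/(m+6)+\varepsilon}$.*

*Proof.* Choose $0<\epsilon<\varepsilon/4$ so small that $(h^{1/12})^{\lambda-1}\le n^{-3\epsilon}$. Suppose that the current accuracy satisfies $u_nn^{3\epsilon}\le u\le h^{1/12}$. We improve it to $u'=un^{-\epsilon}$. A bounded number of such steps proves the claim. By the choice of $\epsilon$,
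$$u^4\le u^{2+\lambda}\le u'^3.$$
All estimates below are made on a $(1/n)$-net of $\widehat{\mathcal M}$, using the tail bound of Lemma A.2.

*Class $\mathcal I$.* Use (A.5) and Lemma A.4(a) at a bandwidth of order $u'$. This estimates $\theta(q)$ with error
$$\lesssim u'^2+\frac{u^{2+\lambda}}{u'}+\frac1{u'}\sqrt{\frac{\log n}{nu'^m}}\lesssim u'^2.$$
By (A.3) with $z=0$, it estimates $P_{\Pi q}$ to the same order. Averaging $F-\hat f$ at bandwidth $u'^\lambda$ estimates $F(q)$ with error $O(u'^{2\lambda})$, since $\lambda(m+4)=m+6$ and $2\lambda<3$.

Select $(\mathcal M',f')$ such that $\widehat{\mathcal M}$ lies within $Cu^2$ of $\mathcal M'$, and $P'_{\Pi'q}$ and $F'(q)$ match these estimates within their error bounds. Then, on all of $\widehat{\mathcal M}$,
$$\|P_{\Pi q}-P'_{\Pi'q}\|\lesssim u'^2,\qquad|F(q)-F'(q)|\lesssim u'^{2\lambda}.$$
Every point of $\mathcal M'$ has the form $q'=\Pi'q$. The vector $q'-q$ is normal to $\mathcal M'$ and has size $O(u^2)$, so $\Pi q'=\Pi q+O(u^4)$. Hence $\|P_{\Pi q'}-P'_{q'}\|\lesssim u'^2$ and $|F(q')-f'(q')|\lesssim u'^{2\lambda}$. Both manifolds contain the origin, so Lemma A.1(a) bounds the new $\alpha$ by $Cu'^2$.

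*Class $\mathcal A$.* Put $t=un^{-3\epsilon}\ge u_n$. By Lemma A.4(c), some move of bounded length sends $q$ to the origin. Since $\gamma(0)=0$, the first term on the right of (A.6) is $O(tu^2)$ on the support of $k_{q,t}$.

Average (A.6) against $k_{q,t}$ and change variables. Each coordinate of $\gamma(q)$ then equals $\langle\psi,\theta\nabla\hat f\rangle+O(tu^2+u^4)$, with $\|\psi\|_s\lesssim\|k_{q,t}\|_s$. Thus $\gamma(q)$, and with it $\Pi q$, is estimated with error
$$\lesssim tu^2+u^4+\sqrt{\log n/(nt^m)}\lesssim u'^3.$$
Since $F-\hat f$ is $O(u^2)$-Lipschitz, averaging it against $k_{q,t}$ estimates $F(q)=f(\Pi q)$ with the same error.

Select $(\mathcal M',f')$ so that the graph of $f'$ passes within $Cu'^3$ of all the estimated pairs. Every point of the graph of $f$ is then within $O(u'^3)$ of the graph of $f'$. By Lemma A.1(a), $\Pi'$ maps $\mathcal M$ onto $\mathcal M'$. Hence the new $\alpha+\beta$ is $O(u'^3)$. ∎

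### A.4 Phase 3: the upper bounds in Theorems 3.1 and 3.2

Take the pilot of Proposition A.6, with $u=n^{-1/(m+6)+\varepsilon}$ and $\varepsilon$ small. Let $b^2$ be the relevant entry of Table 1. Given a query $x$, put $q=\hat\Pi x$.

It suffices to estimate $\theta(q)$ with mean error $O(b^2)$. We then substitute the estimate in (A.3) and take the nearest rank-$m$ projector. The remainder in (A.3) is $O(u^3)$, which is $O(b^2)$ because $3/(m+6)>2/(m+4)$.

For $1\le\rho<m$ and small $\varepsilon$, there is $c>0$, independent of $\varepsilon$, such that
$$u^4\le n^{-c}b^3.\tag{A.10}$$
For $\rho=1$ this follows from $4/(m+6)>6/(2m+9)>3/(m+5)$. For $\rho\ge2$ we have $m\ge3$, and so $4/(m+6)>3/(m+4)$. Also, for $\rho\ge1$, we have $\sigma_\rho(\nabla\hat f(q))\ge1/(2K)$.

*Class $\mathcal I$, rank zero.* Use (A.5) and Lemma A.4(a) at a bandwidth of order $b$. Then $\|\psi\|_1\lesssim1/b$ and $\|\psi\|_2^2\lesssim b^{-m-2}$. The variance is $O(b^4)$. The bias is $O(b^2+u^{2+\lambda}/b)$, which is $O(b^2)$ because $u=bn^\varepsilon$ and $\lambda>1$.

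*Class $\mathcal I$, positive rank.* Average (A.7) as in Lemma A.5, with $s=1/(2K)$ and $L\asymp\sqrt b$. By (A.8), $\bar\phi$ is supported in an annulus $\{L/C_1\le|y-q|\le C_1L\}$. Choose $L$ by Lemma A.4(a), convert $\bar\phi$, and add $\bar\psi$. The resulting $\psi$ satisfies
$$\|\psi\|_1\lesssim b^{-1/2},\qquad\|\psi\|_2^2\lesssim b^{-m}\big(G_\rho(b^{-1/2})+b^{\rho/2-1}\big).$$
For $\rho=1,2,3$, the second bound is of order $b^{-m-1/2}$, $b^{-m}\log n$ and $b^{-m}$, respectively. In each case the variance is $O(b^4)$.

The bias is $O(b^2+\sqrt b\,u^2+u^{2+\lambda}b^{-1/2})$. Since $u^\lambda\le bn^{2\varepsilon}$, inequality (A.10) makes this $O(b^2)$.

*Class $\mathcal A$.* Put $s=\min\{1,\sigma_\rho(\nabla\hat f(q))\}$ and $L=s/C$. Average (A.7) as in Lemma A.5, convert $\bar\phi$ by Lemma A.4(b), and add $\bar\psi$. This gives
$$\|\psi\|_1\lesssim1/b,\qquad\|\psi\|_2^2\lesssim s^{-2}b^{-m}G_\rho(1/b)+s^{-2\rho}b^{\rho-m-2}\lesssim s^{-2\rho}b^{-m}G_\rho(1/b).\tag{A.11}$$
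The bias is $O(b^2+u^3+u^4/b)=O(b^2)$, uniformly in $s$. For $s\asymp1$, the variance is $O(b^4)$.

This proves the pointwise upper bounds.

*The supremum.* In all cases $\|\psi\|_\infty\lesssim b^{-m-1}$. Estimate $\theta$ on a $(1/n)$-net and use the tail bound of Lemma A.2. Its second term is $O(b^3\log n)$, so the uniform error is $O(b^2\sqrt{\log n})$.

*The mean error.* Let $\rho\in\{2,3\}$, and use the bandwidth $b(s)=s^{-2\rho/(m+4)}b\ge b$. If $b(s)>u$, estimate $\theta(q)$ by zero instead. By (A.11), the mean error is $O(\min\{u,b(s)\}^2)$.

Let $s_0=\min\{1,\sigma_\rho(Df(\Pi x))\}$, so that $|s-s_0|\lesssim u^2$. If $b(s_0)\le u$, then $s_0^{2\rho}\ge1/(nu^{m+4})\ge u^3$, and hence $s\asymp s_0$. In every case, therefore, the error is
$$\lesssim b(s_0)^2=s_0^{-4\rho/(m+4)}b^2\le s_0^{-3/2}b^2,$$
where the last step uses $\rho<m$. Integrating over the query proves the upper bounds of Theorem 3.2(a). ∎

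### A.5 Proof of Proposition 3.4

In class $\mathcal I$, the origin was used only to bound $\alpha$ after each selection. Without it, any selected manifold $\mathcal M'$ still satisfies
$$\operatorname{dist}(y,\mathcal M')\le a,\qquad\|P_y-P'_{\Pi'y}\|\lesssim d\qquad(y\in\mathcal M).$$
Here $(a,d)=(R+Ch,h^{1/4})$ in Phase 1. In Phase 2, $(a,d)=(Cu^2,u'^2)$, by the argument given there with $\mathcal M$ and $\mathcal M'$ exchanged. We now locate a point within $O(\sqrt{ad})$ of $\mathcal M$.

Write $X=Q+Z$ with $Q=\Pi X$. Since $a+R$ stays below $R_*$, we have $\Pi'X=\Pi'Q+O(d)$, as in (A.2). Fix $q'\in\mathcal M'$. The map $\Pi'|_{\mathcal M}$ is a local diffeomorphism, so $q'=\Pi'y_0$ for some $y_0\in\mathcal M$.

Put $t=\sqrt{d/a}$. Suppose that $y\in\mathcal M$ satisfies $|\Pi'y-q'|\le2t$. Then $|y-y_0|\le2a+2t<R_*$, and $|P_{y_0}(y-y_0)|\lesssim t$. The reach inequality
$$|P_{y_0}^\perp(y-y_0)|\le|y-y_0|^2/(2R_*)$$
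(Federer, 1959, Theorem 4.18) now gives $|y-y_0|\lesssim t$. By (A.1), it follows that $y-\Pi'y=y_0-q'+O(ta)$.

Let $\chi(v)=(1-|v-q'|/t)_+$, so that $\mathbb E\chi(\Pi'X)\asymp t^m$. Centering gives
$$\mathbb E[\chi(\Pi'X)Z]=\mathbb E\big[\{\chi(\Pi'X)-\chi(\Pi'Q)\}Z\big]=O(t^m\,d/t).$$
On a fresh block, take the mean of $X-\Pi'X$ with weights $\chi(\Pi'X)$, and add $q'$. With probability $1-O(1/n)$, the resulting point $o$ satisfies
$$|o-y_0|\lesssim ta+d/t+\sqrt{\log n/(nt^m)}\lesssim\sqrt{ad}.$$

Repeat the selection with the extra constraint $\operatorname{dist}(o,\mathcal M')\le C\sqrt{ad}$. The distance to $\mathcal M'$ oscillates on $\mathcal M$ by $O(d)$, so the new $\alpha$ is $O(\sqrt{ad})$. Phase 1 thus gives accuracy $h^{1/24}$. With $\epsilon$ reduced accordingly, each step of Phase 2 improves $u$ to $\sqrt{uu'}$. Proposition A.6 and Phase 3 follow as before. ∎

## Appendix B. Proof of the lower bounds

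### B.1 Reduction to an energy

Let $X=Q+Z$, with $Q$ uniform on $\mathcal M_0$. Given $Q$, let $Z$ have a smooth radial density on the normal space, positive exactly on the open ball of radius $(r+R)/2$. Fix a centered sub-Gaussian noise density whose square root has a square-integrable gradient. It may be Gaussian or compactly supported. These laws are the same under all hypotheses.

Our perturbations satisfy $g(0)=0$, $\|g\|_{C^3}\le1$ and $\|g\|_{C^2}\to0$. The reach is lower semicontinuous under ambient diffeomorphisms tending to the identity in $C^2$ (Federer, 1959, Theorem 4.19). So (B1) and (B2) hold for $\mathcal M_g$ when $K$ is large.

The singular values of $Df_g$ are at least half those of $Df_0$ at corresponding points. The gradient fields, pulled back to $\mathcal M_0$, converge in $C^1$, so the fields $W_i$ of (3.1) converge uniformly. Thus, if $(\mathcal M_0,f_0)$ is a smooth model in $\mathcal I$ or $\mathcal A$, all the models $(\mathcal M_g,f_g)$ lie in the same class with a larger $K$ independent of $n$.

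**Lemma B.1.** *The squared Hellinger distance between the laws of one observation under $g$ and under $0$ is at most $C\mathcal D(g)$, where*
$$\mathcal D(g)=\int\big(|Df_0\nabla g|^2+|\nabla g|^4\big)\,dw.$$

*Proof.* By the choice of noise, the squared distance is $\lesssim\mathbb E|F_g(X)-F_0(X)|^2$. The two functions agree unless the base point on $\mathcal M_g$ is $(w,g(w))$ with $w\in\operatorname{supp}g$.

In that case write $x=(t,y,y')\in\mathbb R^m\times\mathbb R\times\mathbb R^{D-m-1}$. Normality gives $t=w-(y-g(w))\nabla g(w)$. Hence
$$F_g(x)-F_0(x)=f_0(w)-f_0(t)=(y-g(w))\,Df_0(w)\nabla g(w)+O(|\nabla g(w)|^2).$$
Since $y$ is bounded and $w$ has bounded density, the claim follows. ∎

If $n\mathcal D(g)$ is a small constant, the two sample laws are within total variation $1/2$. For any estimator, the two risks at $x$ then add up to at least half the distance between the two true projectors. This is Le Cam's two-point argument (Tsybakov, 2009, Chapter 2).

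### B.2 The lower bounds in Theorem 3.1

Appendix C.2 provides, in each class, a smooth $f_0$ with $\operatorname{rank}Df_0(0)=\rho$. Write $w=(w',w'')\in\mathbb R^\rho\times\mathbb R^{m-\rho}$, with $\ker Df_0(0)=\{w'=0\}$. Let $\chi$ denote a smooth cutoff that equals one on the ball of radius $1/2$ and is supported in the unit ball. Take
$$g(w)=c\,b^2\,w_m\,\chi(w''/b)\,\Lambda(w'),$$
where $\Lambda(0)=1$ and $|D^i\Lambda|\lesssim b^{-i}$ for $i\le3$. Then $|D^ig|\lesssim cb^{3-i}$ and $|\nabla g(0)|=cb^2$. At the query $x=0$, the two projectors differ by an amount of order $cb^2$.

Since $|Df_0\nabla g|\lesssim|\nabla_{w'}g|+|w|\,|\nabla_{w''}g|$, we have
$$\mathcal D(g)\lesssim c^2\,b^{m-\rho+4}\int_{\mathbb R^\rho}\Big(b^2|\nabla\Lambda|^2+(b^2+|w'|^2)\Lambda^2\Big)\,dw'.\tag{B.1}$$

*Rank zero.* There is no variable $w'$, and $\Lambda=1$. Thus $\mathcal D(g)\lesssim c^2b^{m+6}$.

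*Rank one, class $\mathcal I$.* Take $\Lambda=\chi(w'/\sqrt b)$. The integral in (B.1) is $O(b^{3/2})$, so $\mathcal D(g)\lesssim c^2b^{m+9/2}$.

*Rank one, class $\mathcal A$.* Here $f_0=(w_1,0,\dots,0)$ on the unit disc, so $|Df_0\nabla g|=|\partial_1g|$. Take $\Lambda=\chi(2w')$. Then $\mathcal D(g)\lesssim c^2b^{m+5}$.

*Rank two.* Choose $N$ with $2^Nb\asymp\sqrt b$, and take
$$\Lambda=\frac1N\sum_{i=1}^N\chi\big(w'/(2^ib)\big).$$
The gradients of the summands are supported in essentially disjoint annuli, so $\int|\nabla\Lambda|^2\lesssim1/N$. Also $\int\Lambda^2\lesssim b$, and
$$\big\|\,|w'|\Lambda\big\|_{L^2}\lesssim\frac1N\sum_{i=1}^N(2^ib)^2\lesssim\frac bN.$$
Hence $\mathcal D(g)\lesssim c^2b^{m+4}/\log(1/b)$.

*Rank at least three.* Take $\Lambda=\chi(w'/b)$. Then $\mathcal D(g)\lesssim c^2b^{m+4}$.

In each case, let $b^2$ be the entry of Table 1. Then $n\mathcal D(g)\lesssim c^2$, and a small fixed $c$ proves the lower bound. ∎

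### B.3 The lower bounds in Theorem 3.2

For part (b), choose smooth coordinates $(v_1,v'')$ in which $\nabla f_0=\partial_{v_1}$, on a small box inside the unit disc that avoids the origin. For a small fixed $r_1$, and points $v^i$ of a $3b$-grid in the $v''$ variables, put
$$g_i=c\,b^2\,(v_m-v^i_m)\,\chi\big((v''-v^i)/b\big)\,\chi(v_1/r_1).$$
There are of order $b^{1-m}$ such functions inside the box. Since $Df_0\nabla g_i=\partial_{v_1}g_i$, we have $\mathcal D(g_i)\lesssim c^2b^{m+5}$.

Let $g=\sum_i\omega_ig_i$, with independent uniform $\omega_i\in\{0,1\}$. The proof of Lemma B.1 gives $|t-w|\lesssim b^2$, so the projection of any point depends on at most one $\omega_i$. Flipping $\omega_i$ therefore costs at most $C\mathcal D(g_i)$ in squared Hellinger distance.

The flip changes the projector by order $cb^2$ at all queries above $\{|v''-v^i|\le b/4,\ |v_1|\le r_1/4\}$. These query sets are disjoint, and their total probability is of order one.

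Take $b=n^{-1/(m+5)}$ and $c$ small. Apply the two-point bound at each such query, and average over $\omega$ and the query, as in Assouad's lemma. The mean error is $\gtrsim cb^2$, which proves part (b).

For part (a), take $f_0$ from Proposition 3.3. Use the bumps $c\,b^2(w_m-w^i_m)\chi((w-w^i)/b)$ on an $m$-dimensional $3b$-grid away from the origin. Each has $\mathcal D\lesssim c^2b^{m+4}$, so the same argument applies with $b=n^{-1/(m+4)}$. The moment condition persists, because the singular values change by bounded factors and the base density stays bounded. ∎

## Appendix C. Examples and generic links

We use the following consequence of Sard's theorem. Suppose that a matrix depends smoothly on a point $q$ of an $m$-manifold, and affinely and surjectively on a finite-dimensional parameter. Then, for almost every parameter, the matrix avoids at every $q$ a given finite union of submanifolds of codimension greater than $m$.

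### C.1 Proof of Proposition 3.3

For almost every $\mathsf p_1$, the function $f_1$ is Morse. Fix such a choice.

Near a point where $\nabla f_1\ne0$, take coordinates with $\nabla f_1=\partial_1$, and let $G$ be the metric in these coordinates. The pullback of $\nabla f_2$ by the time-$t$ flow of $\nabla f_1$ is
$$W(t)=(G^{-1}\partial f_2)(w+te_1).$$
Its derivatives at $t=0$ of orders $0\le l<2m$ form an $m\times2m$ matrix. This matrix is an invertible triangular function of the numbers $\partial_1^l\partial_if_2(w)$.

These numbers are distinct coordinates of the $2m$-jet of $f_2$, and polynomials of degree at most $2m$ realize every such jet. The matrix therefore depends surjectively on $\mathsf p_2$. Matrices of rank below $m$ have codimension $m+1$. So, for almost every $\mathsf p_2$, the vectors $W(t)$ span the tangent space at every noncritical point of $f_1$.

For almost every $\mathsf p_2$, we also have $\nabla f_2\ne0$ at the finitely many critical points of $f_1$. A short flow of $\nabla f_2$ sends each of them to a noncritical point, and pulling back preserves spanning. Compactness now gives (3.1) with a single $K$.

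For the integral, let $M$ be a $p\times m$ matrix. For $i\le\rho$, let $d_i$ be the distance of row $i$ from the span of the other rows among the first $\rho$. Then
$$\sigma_\rho(M)^{-2}\le\sum_{i\le\rho}d_i^{-2}.$$
Each $d_i$ is the norm of a projection of row $i$ onto a space of dimension at least $m-\rho+1\ge2$. Hence $\sigma_\rho^{-3/2}$ is locally integrable on matrices. Integrate first over the linear part of $\mathsf p$ in a ball, then over $\mathcal M$, and apply Fubini's theorem. ∎

### C.2 Links with a prescribed rank

Let $\xi\ge0$ be a smooth function on $\mathcal M_0$ that vanishes exactly on the closed unit disc.

*Class $\mathcal A$.* Extend $(w_1,\dots,w_\rho,0,\dots,0)$ from the disc to $\mathcal M_0$ so that the first component is Morse. Add $\xi\mathsf p_2$ to the second component. The argument of C.1 applies outside the disc, where multiplication by $\xi$ is invertible on jets. Points of the disc leave it under the flow of $\nabla f_1$. So (3.1) holds for almost every $\mathsf p_2$.

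*Class $\mathcal I$.* Let $w*v\in\mathbb R^{2m-1}$ be the coefficient vector of the product of the polynomials $\sum_iw_it^{i-1}$ and $\sum_iv_it^{i-1}$. There are no zero divisors, so $|w*v|\gtrsim|w||v|$. On the disc, put
$$f_0(w)=\big(w_1,\dots,w_\rho,\ (w*w)_{\rho+1},\dots,(w*w)_{2m-1},\ 0,\dots,0\big).$$
This map has rank $\rho$ at the origin. The first $\rho$ coefficients of $w*v$ involve only the coordinates $v_1,\dots,v_\rho$ of $v$. Hence
$$|Df_0(w)v|\gtrsim|w*v|\gtrsim|w||v|.$$

Extend $f_0$ smoothly, and add $\xi$ times a generic affine map. For $p\ge2m$, matrices of rank below $m$ have codimension $p-m+1>m$. The resulting link is therefore an immersion outside the disc. It belongs to $\mathcal I$, with $\Sigma=\{0\}$. ∎
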